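# FINITE SATURATED-LINEAR HOPFIELD NETWORKS ARE TURING UNIVERSAL UNDER RANDOM ASYNCHRONOUS UPDATES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite networks of saturated-linear neurons with *symmetric* rational weights, in which one uniformly random neuron is updated at each step. Such a network has no clock, no prescribed order of updates, and no one-way connection. We prove that it can nevertheless simulate any Turing machine. The input is encoded in the initial state, the arithmetic is exact, and the slowdown is exponential. The probability of error over the whole infinite run is as small as desired.

When the neurons of a symmetric rational network update synchronously, acceptance is decidable. For symmetric networks, therefore, asynchrony strictly increases computational power. It also follows that randomized coordinate descent on one fixed quadratic function over the cube is Turing universal. For a fixed strongly convex quadratic, it can be undecidable whether convergence from a given starting point is fast or slow.

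## 1 Introduction

A finite network of analog neurons can simulate any Turing machine [SS95]. The simulation uses two resources: a global clock, and connections that carry signals in one direction. Siegelmann [Sie] asked what remains when the clock is removed. She determined the power of asynchronous networks whose scheduler has memory or wakes neurons in prescribed groups. She left open the *totally asynchronous* model, in which a single neuron is drawn independently at each step.

Hopfield's model [Hop82] gives up both resources. Its neurons update at random times and its weights are symmetric. With saturated-linear neurons and no self-connections, it is exactly randomized coordinate descent on a quadratic energy. We ask whether a fixed network of this kind can carry out arbitrary computations.

There are three obstacles. First, the energy never increases, so the network cannot sustain an ordinary oscillator. Second, the schedule supplies no order. A cyclic schedule tells each neuron when its turn has come, whereas a random schedule contains every finite pattern and looks the same when reversed. Third, symmetry means that reading an analog value disturbs it, by an amount that depends on the schedule. This corrupts the digits in which [SS95] stores the tape.

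Our network computes *while it converges to zero*. It stores data in the logarithms of its activations, where random updating produces a linear drift with small fluctuations. Its timing comes from a four-neuron circuit that dies out under random updates, but survives when one of its neurons is inhibited. Three such circuits take turns forever at being the most active, although all three tend to zero.

### 1.1 Main Results

All results concern finite saturated-linear networks with rational weights and exact arithmetic, with the input given in the initial state.

| Weights | Updates | Power |
|---|---|---|
| arbitrary | synchronous | universal [SS95] |
| symmetric | synchronous, with an external oscillator | universal [SOA00] |
| symmetric | synchronous | **acceptance is decidable** |
| symmetric | totally asynchronous | **universal, with bounded error** |

Table 1: The Computational Power of Finite Analog Nets

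1. Totally asynchronous symmetric networks accept exactly the recursively enumerable languages, with bounded error and exponential slowdown (Theorem 1 and Corollary 3.1). Neither biases nor self-connections are needed. For this input convention, this settles the question of [Sie] on reliable totally asynchronous nets at the level of computability, even under symmetry.

2. Synchronous symmetric networks accept only recursive languages (Theorem 2). The results of [Sie] show that certain kinds of asynchrony do no harm. In the symmetric model, asynchrony makes universality possible.

3. It is undecidable whether randomized coordinate descent converges fast or slowly from a given point. This holds for a fixed strongly convex quadratic over the cube, whose condition number can be taken arbitrarily close to 1 (Theorem 3).

### 1.2 Previous Work: Symmetric and Asynchronous Networks

The convergence of analog Hopfield networks is studied in [Koi94]. The closest universality result is that of Šíma, Orponen and Antti-Poika [SOA00], whose finite symmetric analog nets are driven by an external clock. Orponen [Orp97] treats asynchronous *binary* nets, and Šíma and Orponen [SO03] treat continuous-time symmetric nets. In both of these simulations, the size of the net grows with the memory used. Gökmen et al. [GFZ+26] order asynchronous computations by means of asymmetric couplings. For randomized coordinate descent see [Nes12], and for the undecidability of growth rates of general matrix products see [TB97].

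We borrow several ideas. The stack encoding is from [SS95]. Our decay rates are Lyapunov exponents in the sense of [FK60]. Cyclic dominance with growing periods is familiar from the asymmetric systems of May and Leonard [ML75]. Writing a piecewise linear map as a difference of max-plus expressions is standard [ZNL18]. Making errors summable by enlarging the scale of a stochastic computation appears in [SCWB08]. Baeumer and Kresin [BK26] do this for Hawkes processes, with a stack encoding and an error estimate close to the one in Section 8.1. These last two works impose no symmetry on the interactions.

### 1.3 Paper Organization

Section 2 defines the model, and Section 3 states the theorems. Section 4 describes how activity decays under random updates. Section 5 constructs the pacemaker, and Section 6 turns it into a timer. Section 7 implements arithmetic. Section 8 proves the theorems, and Section 9 lists open problems.

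## 2 Symmetric Recurrent Networks: Definitions

Let $\sigma(u)=\min(1,\max(0,u))$.

**Definition 2.1** A *symmetric network* consists of $N$ neurons, rational weights $a_{ij}=a_{ji}$, and rational biases $c_i$. Its state is $x\in[0,1]^N$. To *update* neuron $i$ is to perform

$$x_i\leftarrow\sigma\Big(\sum_j a_{ij}x_j+c_i\Big).\tag{1}$$

The network is *simple* if $a_{ii}=c_i=0$ for all $i$.

**Definition 2.2** In the *synchronous* mode, all neurons update simultaneously. In the *totally asynchronous* mode, each step updates one neuron, chosen uniformly and independently of the past.

The second mode is Definition 7.1 of [Sie] with equal probabilities.

**Definition 2.3** Let $0<\delta<\frac12$. An *encoding* is a computable map from words $\omega$ to rational initial states. A network with an encoding and an output neuron $h$ *$\delta$-accepts* a language $L$ if, for every $\omega$, the following holds with probability at least $1-\delta$: if $\omega\in L$ then $h$ reaches 1, and if $\omega\notin L$ then $h$ is always 0.

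We use the same letter for a neuron and for its activation. Two neurons joined by a negative weight are *inhibitors* of each other.

## 3 Computational Power of the Symmetric Model

The three theorems of this section are proved in Section 8.

### 3.1 Totally Asynchronous Networks

**Theorem 1** *For every Turing machine $M$ there is a simple symmetric network, with an output neuron $h$, that has the following property. For every $\delta>0$ there is an encoding such that, on each input $\omega$, the totally asynchronous run satisfies with probability at least $1-\delta$:*

1. *If $M$ halts on $\omega$ in $T_M$ steps, then $h=1$ from step $2^{O(|\omega|+T_M)}$ on.*
2. *If $M$ does not halt on $\omega$, then $h=0$ at all steps and the state tends to $0$.*

*Each initial activation is $0$ or a power of $\frac12$ whose exponent has $O(|\omega|+1)$ bits. The implied constants depend on $M$ and $\delta$.*

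Taking $M$ universal gives a single universal network.

**Corollary 3.1** Totally asynchronous symmetric networks $\delta$-accept exactly the recursively enumerable languages.

*Proof.* One inclusion is Theorem 1. For the other, the probability that $h$ reaches 1 within $n$ steps is computable. It exceeds $\frac12$ for some $n$ exactly when $\omega\in L$. ∎

### 3.2 Synchronous Networks

**Theorem 2** *Given a symmetric network, a rational initial state and a neuron $h$, it is decidable whether $h$ ever equals $1$ in the synchronous run. Biases and self-connections are allowed.*

### 3.3 Randomized Coordinate Descent

In a simple network with weight matrix $A$, update (1) minimizes $\frac12x^{\mathsf T}(I-A)x$ exactly over $x_i\in[0,1]$. Theorem 1 thus says that randomized coordinate descent on a fixed quadratic is universal. Nonconvexity is needed only to amplify the answer to 1.

**Theorem 3** *Let $M$ be a Turing machine, $0<\alpha<1$ and $\kappa>1$. There are a simple symmetric network with $\sum_j|a_{ij}|\le\alpha$ for all $i$, and a number $\lambda>0$, with the following property. For every $\delta>0$ there is an encoding such that, on each input $\omega$, the state $x(n)$ after $n$ totally asynchronous steps satisfies with probability at least $1-\delta$*

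$$\limsup_{n\to\infty}\frac Nn\log\frac1{\|x(n)\|}\le\lambda\quad\text{if $M$ halts on $\omega$,}$$

$$\liminf_{n\to\infty}\frac Nn\log\frac1{\|x(n)\|}\ge\kappa\lambda\quad\text{otherwise.}$$

The Hessian $I-A$ here has all its eigenvalues in $[1-\alpha,1+\alpha]$.

## 4 Decay Under Random Updates

Let each neuron update at the points of its own Poisson process of rate 1. The resulting sequence of updates is totally asynchronous. The run starts at a large time $t_0$. Implied constants, and the constants $c,C>0$, depend on the network only. We always assume that $t_0$ is large in terms of them, and we write $\tau=t^{1/10}$.

In Sections 4–7, the absolute weights at each neuron sum to at most $\frac12$. Hence $\sigma$ acts as the positive part. Also, the largest activation in a set of neurons cannot increase while the set receives no positive input from outside.

The *depth* of a neuron is $-\log$ of its activation. A *word* is a sequence of neurons, and it *occurs* when they are updated consecutively in that order. A *sweep* of a set is a stretch of updates that includes all its members.

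### 4.1 Rates

An *excitatory graph* $G$ is a set of at least two neurons that is connected by positive weights. Its *free evolution* is the linear process obtained by deleting all other neurons and all negative weights.

**Lemma 4.1** Every excitatory graph has a *rate* $r(G)$ with the following property. Start the free evolution from the all-ones vector at time $s\in[0,t]$. Except with probability $O(e^{-t^c})$, all depths at time $t$ are $r(G)(t-s)+O(t^{3/4})$. Moreover:

1. A single edge of weight $w$ has rate $\log(1/w)$.
2. If $G\subseteq G'$, then $r(G')\le r(G)$.
3. If the weights at each vertex sum to at most $w$, then $r(G)\ge(1-1/e)^{|G|}\log(1/w)$.
4. Let $G$ be formed from fixed disjoint excitatory graphs $G_i$ by adding vertices and edges. As the added weights tend to 0, $\liminf r(G)\ge\min_i r(G_i)$.

*Proof.* Let $Z(s,t)\le Z'(s,t)$ be the least and greatest depths at time $t$. By monotonicity and linearity, $Z$ is superadditive over adjacent intervals and $Z'$ is subadditive. Both lie between 0 and a constant times the number of updates.

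Let $w_0$ be the least weight. Every vertex $i$ always has a neighbor $j$ with $x_j\ge w_0x_i$. Indeed, this holds initially. After an update of $i$, some neighbor is at least $x_i$, and $x_i$ is at least $w_0$ times each neighbor. It follows that an update multiplies an activation by at least $w_0^2$.

If the last $V$ updates contain $|G|$ successive sweeps, the largest activation has spread to all vertices during them, and $Z'-Z\le3V\log(1/w_0)$. If there is no such $V$, the bound holds with $V$ the total number of updates. The least such choice of $V$ has bounded expectation, so $\mathbb E(Z'-Z)\le C$. Superadditivity and subadditivity now give a number $r=r(G)$ with

$$\mathbb EZ(0,t)\le rt\le\mathbb EZ'(0,t)\le\mathbb EZ(0,t)+C.\tag{2}$$

Cut $[s,t]$ into $O(t^{2/3})$ blocks of length at most $t^{1/3}$. All final depths lie between the sum of $Z$ and the sum of $Z'$ over the blocks. Both sums have independent terms and mean $r(t-s)+O(t^{2/3})$. A term exceeds $Ct^{1/3}$ with probability at most $e^{-ct^{1/3}}$. After truncation, Hoeffding's inequality bounds the probability of a deviation $t^{3/4}$ by $2e^{-ct^{1/6}}$.

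For item 1, after the first update the two endpoints alternate in making effective updates, at rate 1. Item 2 is monotonicity. Item 3 follows from (2) at $t=1$, by considering the event that every vertex updates.

For item 4, fix $t$ and let the added weights tend to 0. On the event that all added vertices have updated, $Z(0,t)$ tends to the minimum of its values for the $G_i$. Apply (2) and Fatou's lemma, and then let $t\to\infty$. ∎

Call the schedule *good* if the following hold for all $t_0\le s\le t$.

- The interval $[t,t+\tau]$ contains at most $2N\tau$ updates, and every word of length at most $N$ occurs in it.
- The estimate of Lemma 4.1 holds for every excitatory graph in the network, with error at most $t^{4/5}$.

A union bound over integer endpoints shows that the schedule is good except with probability $e^{-t_0^c}$. The passage to real endpoints costs only $O(\tau)$ in depth. Sections 4.2, 6 and 7 assume a good schedule.

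By monotonicity, the true activations on $G$ are at most those of the free evolution while $G$ receives no positive input from outside. They are at least those of the free evolution while all inhibitors of $G$ vanish. We refer to these two facts as *comparison*.

### 4.2 Cells

**Definition 4.2** A *cell* $U$ consists of a *hub* and a *mate*, joined by a positive weight. Neither has an inhibitor, and the mate has no other neighbor. The depth $D_U$ is the larger of their two depths.

A *relay* is a further neuron whose positive weights all lead to hubs. It is *private* if it is attached to one hub, and a *bridge* otherwise.

A *cluster* is a set of cells, together with the relays attached only to them. It is *isolated* while all other relays attached to its hubs vanish. Its depth $D$ is the least $D_U$ among its cells.

Initially each hub equals its mate, and no relay exceeds its hubs. Time intervals below are cut off at $t_0$.

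**Lemma 4.3** Let $t_0\le s\le t$.

1. Every cell satisfies $D_U(t)\le D_U(s)+O(t-s+\tau)$.
2. If a cluster is isolated during $[s-\tau,t]$, then all its neurons have depth at least $D(s)-O(\tau)$ during $[s,t]$.
3. Suppose in addition that $G\subseteq G'$ are excitatory graphs in the cluster that contain all its hubs and mates. Suppose that, during $[s,t]$, the inhibitors of $G$ vanish and so do the neurons of the cluster outside $G'$. If $t-s\ge\tau$, then each cell $U$ of the cluster satisfies
$$r(G')(t-s)-O(t^{4/5})\le D_U(t)-D(s)\le r(G)(t-s)+O(t^{4/5}).$$
4. Let private relays $u,v$ of isolated cells $U,V$ inhibit each other. Suppose that, during $[t-3\tau,t]$, both $D_V$ and the depths of the other inhibitors of $u$ exceed $D_U+t^{1/2}$. Then at time $t$, $v=0$ and $u$ has depth at most $D_U+O(\tau)$. (If the interval is cut off, assume that this conclusion holds at $t_0$.)

*Proof.* (1) An update reduces the minimum of a hub and its mate by at most a constant factor.

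(2) During $[s-\tau,s]$, a word occurs that updates all hubs of the cluster and then all mates. At its end, every neuron of the cluster has depth at least $D-O(1)$. The same is true at $t_0$. From then on the largest activation does not increase. Now use item 1.

(3) The left inequality follows from item 2 and comparison. For the right one, take a cell of least depth at time $s$. During $[s,s+\tau]$, a word occurs that updates the rest of $G$ in order of distance from this cell. At its end, all of $G$ has depth at most $D(s)+O(\tau)$. Apply comparison from that time.

(4) By items 1 and 2, $D_U$ varies by $O(\tau)$, and all neurons of $V$ are far deeper. So each update of $u$ gives it depth at most $D_U+O(1)$. One such update occurs in $[t-2\tau,t-\tau]$, and every later update of $v$ gives 0. ∎

In particular, the depth of a single isolated cell changes by $O(t-s+\tau)$ between times $s$ and $t$. For such a cell, item 3 also holds when $t-s<\tau$.

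## 5 The Pacemaker

Fix a power $\theta\le1/100$ of $\frac12$. Consider the symmetric circuit

$$\begin{aligned}
g&\leftarrow\theta(f+y),& f&\leftarrow\theta(g-y-2z)^+,\\
y&\leftarrow\theta(g-f+4z)^+,& z&\leftarrow\theta(4y-2f)^+.
\end{aligned}\tag{3}$$

If $y=z=0$ and outside inhibition holds $y$ at 0, a positive pair $g,f$ stays positive forever. Without that inhibition the circuit dies.

**Lemma 5.1** The word $z\,g\,y\,z\,f\,y\,z\,g\,y\,f\,g\,z$ takes every nonnegative state of (3) to 0.

*Proof.* After the first two updates, $z\le4g$. If $g=0$, the state is already 0. Otherwise scale it so that $g=1$. The next six updates give, in order,

$$y\le17\theta,\qquad z\le68\theta^2,\qquad 0.81\theta\le f\le\theta,$$
$$0.99\theta\le y\le1.03\theta,\qquad1.96\theta^2\le z\le2.5\theta^2,\qquad g\le2.03\theta^2.$$

Now $g+4z<f$, so $y$ becomes 0. Since $g<2z$, so does $f$. Then $g$ and $z$ become 0. ∎

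### 5.1 Three Teams

The *pacemaker* consists of three *teams* $\{g_j,f_j,y_j,z_j,k_j,m_j\}$, with $j\in\mathbb Z/3$. Each team contains a copy of (3). The other weights are:

- $\epsilon$ between $g_j$ and $k_j$;
- $\epsilon'=\epsilon^Q$ between $g_j$ and $m_j$;
- $-\theta$ between $k_j$ and each of $k_{j+1},k_{j-1},y_{j+1},y_{j-1},f_{j-1}$.

The mechanism is as follows. When team $j$ is far more active than the others, Lemma 5.1 makes it decay quickly. It inhibits $y_{j+1}$, so team $j+1$ decays slowly and catches up. It reduces team $j-1$ to the pair $g,m$, which decays fastest of all.

Let $\Omega$ be the concatenation of the following words:

1. for each $j$, the word of Lemma 5.1 in team $j$, followed by $m_jk_j$;
2. for each $j$, the word $z_jg_jm_j$;
3. $(k_0k_1k_2)^3\,y_0y_1y_2\,z_0z_1z_2\,f_0f_1f_2$.

Cut the sequence of pacemaker updates into *rounds*, each ending as soon as it contains $\Omega$. Rounds are independent and identically distributed, and their length $n$ has an exponential tail. Put $\nu=\mathbb E(n+1)$, and let $\beta$ be the mean duration of a round. Both are absolute constants.

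Choose a power $\epsilon$ of $\frac12$ with $R:=\log(1/\epsilon)\ge4\nu\log(1/\theta)$. Let $Q\ge10^5\nu$ be an integer, and put $R'=QR$.

The rest of the network will touch the pacemaker only by inhibiting $k_1$ and $k_2$. In this section we truncate that inhibition of $k_j$ at $\epsilon g_j/4$. Section 6 shows that the truncation never acts on the runs we use.

Let $D_j$ be the depth of $g_j$ at the end of a round, and let $\Delta D_j$ be its increment in the next round. Team $j$ *leads by* $\min(D_{j+1},D_{j-1})-D_j$.

We number the initial state as the end of round $i_0=\lceil t_0/\beta\rceil$. It is given by

$$g_0=1,\quad g_1=g_2=(\epsilon')^{i_0},\quad m_j=\epsilon'g_j,\quad k_0=\epsilon,\quad f_1=\theta g_1,$$

with all other pacemaker neurons at 0.

**Lemma 5.2** In a round with $n_j$ updates in team $j$,

$$\log\frac1{5\theta}\le\Delta D_j\le(n_j+1)R'.\tag{4}$$

There is a constant $C_0$ such that, if team $j$ leads by at least $C_0n$ before a round of length $n$, then $k_{j\pm1}=0$ and $k_j\ge(\epsilon/2)^{n+1}e^{-D_j}$ throughout the round, and

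$$\frac R2\le\Delta D_j\le2R(n+1),\qquad\Delta D_{j+1}\le(n+1)\log\frac1\theta,\qquad\Delta D_{j-1}\ge R'.\tag{5}$$

*Proof.* After part 2 of $\Omega$, each team has $f,y\le g/\theta$, $z\le4g$ and $m=\epsilon'g$. Part 3 leaves $g$ and $m$ fixed, and gives $k\le\epsilon g$, $y\le17\theta g$ and $z,f\le g$. So at the end of a round, $g$ is the largest activation in its team.

A sweep of a team multiplies its largest activation by at most $5\theta$. An update multiplies $\min(g,m)$ by at least $\epsilon'$. This proves (4).

Suppose team $j$ leads by a large constant at the end of a round. In part 3 of that round, the second pass through the $k$'s makes $k_j\ge\epsilon g_j/2$. The remaining updates preserve this and give

$$k_{j\pm1}=y_{j\pm1}=z_{j\pm1}=f_{j-1}=0,\qquad f_{j+1}=\theta g_{j+1}.\tag{6}$$

The initial state has the same form.

While the zeros in (6) persist, an update multiplies $\min(g_j,k_j)$ by at least $\epsilon/2$. If the lead is $C_0n$ with $C_0$ large, then $\theta k_j$ exceeds every activation of the other two teams throughout the round. By induction the zeros persist. This gives the bound on $k_j$ and the upper bound on $\Delta D_j$.

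The pair $g_{j+1},f_{j+1}$ then receives no inhibition, which bounds $\Delta D_{j+1}$. The neuron $g_{j-1}$ receives input only from $m_{j-1}$, which bounds $\Delta D_{j-1}$.

Finally, the circuit (3) in team $j$ is perturbed only by an input of at most $2\epsilon e^{-D_j}$ to $g_j$. Its absolute weights sum to at most $\frac12$ at each neuron, so it stays within $4\epsilon e^{-D_j}$ of the unperturbed circuit. By Lemma 5.1, part 1 of $\Omega$ leaves the whole team below $4\epsilon e^{-D_j}$. Hence $\Delta D_j\ge R-\log4\ge R/2$. ∎

### 5.2 Passing the Lead

**Proposition 5.3** Except with probability $e^{-t_0^c}$, the time from $t_0$ on is divided into *reigns* of the teams $0,1,2,0,\dots$, separated by *transitions*, with the following properties.

1. If a reign starts at time $T$, the next starts between $QT/(10\nu)$ and $10\nu QT$. The transition between them lasts $O(T^{0.95})$.
2. During a reign of team $j$, $k_{j\pm1}=0$ and $k_j$ has depth at most $R_*t$.
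3. Every $g_j$ has depth at most $R_*t$ at all times $t$.

The constant $R_*$ depends only on $\theta$, $\epsilon$ and $Q$.

*Proof.* **Step 1: a drift that persists when two teams meet.** Put $\Gamma=D_j-D_{j+1}$. Let $b$ be a large constant, and suppose that $D_{j-1}-D_j\ge b$.

If $\Gamma\le-b$, team $j$ leads by at least $b$. On the event $C_0n\le b$, (5) gives $\Delta\Gamma\ge R/2-(n+1)\log(1/\theta)$. If $\Gamma\ge b$, team $j+1$ leads by at least $b$, and on the same event $\Delta\Gamma\ge R'-2R(n+1)$. Both lower bounds have mean at least $R/4>2$. In every round $|\Delta\Gamma|\le(n+1)R'$. So for large $b$, the conditional mean of $\Delta\Gamma$ is at least 1 whenever $|\Gamma|\ge b$.

With some fixed probability $p>0$, a round consists of many sweeps of team $j$ alone, followed by $\Omega$. With enough sweeps, (4) shows that $\Delta\Gamma\ge2b+1$ in such a round, from any state. Define

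$$\psi(u)=u+B(u-b)^+,\qquad B=(1+\nu R')/p.$$

If $|\Gamma|\ge b$, Jensen's inequality gives $\mathbb E\,\Delta\psi(\Gamma)\ge1$. If $|\Gamma|<b$, then $\mathbb E\,\Delta\psi(\Gamma)\ge-\nu R'+Bp=1$. Thus $\psi(\Gamma)$ has drift at least 1 whenever $D_{j-1}-D_j\ge b$.

**Step 2: concentration.** Round lengths and durations have exponential tails, and $|\Delta\psi(\Gamma)|=O(n)$. Apply Bernstein's inequality for martingales and a union bound. Except with probability $e^{-t_0^c}$, the following hold for all $i_0\le i<l$:

- round $l$ has length at most $l^{1/10}$ and ends at time $\beta l+O(l^{4/5})$;
- the sum of $n+1$ over rounds $i+1,\dots,l$ is $\nu(l-i)+O(l^{4/5})$;
- for each $j$, the change of $\psi(D_j-D_{j+1})$ over these rounds is within $l^{4/5}$ of the sum of its conditional drifts.

In particular, (4) gives $0\le D_j\le2\nu R'l$ after round $l$.

**Step 3: induction over reigns.** A reign of team $j$ will start after a round $i$ at which

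$$D_{j-1}-D_j\ge i^{0.9},\qquad D_{j+1}-D_j\ge R'i/4.\tag{7}$$

This holds initially for $j=0$. Let the reign end at the first round $i'\ge i$ after which team $j$ leads by less than $\sqrt{i'}$. Then (5) applies to all rounds of the reign. After round $l\in[i,i']$ we therefore have, up to errors $O(l^{4/5})$,

$$\frac{R'i}4-2\nu R(l-i)\ \le\ D_{j+1}-D_j\ \le\ 2\nu R'i-\frac R4(l-i),$$
$$D_{j-1}-D_j\ \ge\ i^{0.9}+\frac{R'}2(l-i).$$

The upper bound gives $i'\le9\nu Qi$. The last line then shows that it is team $j+1$ that has caught up. The first lower bound gives $i'\ge Qi/(8\nu)$. Hence, after round $i'$,

$$\Gamma>-\sqrt{i'},\qquad D_{j-1}-D_j\ge R'i'/3.$$

Let the transition last until round $i''=i'+\lceil(i')^{0.95}\rceil$. During it the depths change by $O(i^{0.95})$, so Step 1 applies throughout. It follows that $\psi(\Gamma)\ge\frac12(i')^{0.95}$ at its end, and so $\Gamma\ge(i'')^{0.9}$. Also $D_{j-1}-D_{j+1}\ge R'i''/4$. This is (7) for team $j+1$.

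Converting rounds to time gives item 1. Items 2 and 3 follow from Lemma 5.2, its proof, and the bound $D_j\le2\nu R'l$. ∎

## 6 The Timer

A *cycle* runs from the start of one reign of team 0 to the start of the next. We now mark off, in each cycle, any prescribed number $J$ of sharply delimited time slots. Assume that the conclusion of Proposition 5.3 holds.

The *timer* consists of a cell $S$ and cells $L_0,\dots,L_J$. The mate of $S$ has weight $\epsilon_1^{10}$. The cell $S$ also has a private *drive* relay of weight $\epsilon_1$, which is inhibited by $k_1$ and $k_2$. Let $r^-$ and $r^+$ be the rates of $S$ without and with the drive. By Lemma 4.1, a small $\epsilon_1$ gives

$$r^+\ge4R_*,\qquad10\le r^-/r^+\le80.$$

This choice does not depend on $J$.

For each $j$, the cell $S$ has a private relay $p_j$, the cell $L_j$ has a private relay $\ell_j$, and these two relays inhibit each other. Put

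$$a_j=1+j/J,\qquad\lambda_j=r^+(1+1/a_j),$$

and let $\eta$ be small compared with $r^+/J$. By Lemma 4.1, we can choose rational weights with two properties. The rate of $L_j$, with or without $\ell_j$, is within $\eta$ of $\lambda_j$. Adding all the $p_j$ changes either rate of $S$ by at most $\eta$.

Initially, each timer cell has depth $t_0$ times its rate without relays, up to $O(1)$. Each $\ell_j$ equals its hub, and the other relays are 0.

Neurons outside the pacemaker and the timer are *working neurons*. Their only connections to these two parts are as follows. A working relay may be given a *window* $[i,j]$, with $i<j$. This means that it starts at 0 and is inhibited by $k_1$, $k_2$, $\ell_i$ and $p_j$.

**Lemma 6.1** Suppose that all working neurons have depth at least $4r^-t$ at all times $t$. Then the truncation in Section 5 never acts. A cycle starting at time $T$ contains times $u_0<\dots<u_J$ with

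$$0.8\,T'/J\le u_{j+1}-u_j\le1.2\,T'/J$$

for some $T'\in[4T,160T]$, such that every relay with window $[i,j]$ behaves as follows during the cycle:

1. It vanishes outside $[u_i-CT^{4/5},\,u_j+CT^{4/5}]$.
2. Its inhibitors $k_1,k_2,\ell_i,p_j$ vanish inside $[u_i+CT^{4/5},\,u_j-CT^{4/5}]$.

*Proof.* By comparison, all timer neurons have depth at least $2R_*t$. With Proposition 5.3(3), this shows that the truncation never acts. Lemma 4.3(3) gives $|D_{L_j}-\lambda_jt|\le2\eta t$ and $D_S\le2r^-t$ at all times.

Call a neuron *up* if its depth is at most $3r^-t$. A working relay updates to 0 whenever one of its inhibitors is up. By Lemma 4.3(4), $\ell_j$ is up and $p_j=0$ while $S$ is sufficiently deeper than $L_j$. The reverse holds while $L_j$ is sufficiently deeper than $S$.

In a reign of team 1 or 2, one of $k_1,k_2$ is up. The drive vanishes after its first update, so $S$ deepens at a rate of at least $r^--\eta$. At the end of the reign and throughout the following transition, $D_S\ge r^-t/2\ge5r^+t$. Since $\lambda_j\le2r^+$, all the $\ell_j$ are then up.

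Consider now the reign of team 0 that starts at $T$. We have $r^-T/2\le D_S(T)\le2r^-T$, so $T':=D_S(T)/r^+-T$ lies in $[4T,160T]$. The drive is uninhibited. By Lemma 4.3(3), the difference $H_j=D_S-D_{L_j}$ satisfies, for $s\le t$ in this reign,

$$|H_j(t)-r^+(T'-t/a_j)|\le4\eta t,\qquad H_j(t)\le H_j(s)-\frac{r^+}4(t-s)+O(T^{4/5}).$$

Let $u_j$ be the first time in the reign at which $H_j\le0$. The reign lasts beyond $1000T$, so $u_j$ exists. The first estimate puts it within $T'/(10J)$ of $a_jT'$.

The second estimate shows that $H_j\ge T^{4/5}$ until $u_j-O(T^{4/5})$, and that $H_j\le-T^{4/5}$ from $u_j+O(T^{4/5})$ on. In the first period $\ell_j$ is up and $p_j=0$. In the second, $p_j$ is up and $\ell_j=0$. At the end of the reign $-H_j$ is of order $T$, so $p_j$ stays up throughout the following transition. Both claims follow. ∎

We call the intervals $[u_j,u_{j+1}]$ *slots*.

## 7 Computing with Depths

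A *register* is a working cell. We use three weights $\gamma_1\gg\gamma_2\gg\gamma_3$. Every register has a mate of weight $\gamma_3$ and at most three private relays of weight at most $\gamma_1$.

Write $r(w_1,w_2,\dots)$ for the rate of a star with these weights, and put

$$r_1=r(\gamma_3,\gamma_2,\gamma_1),\quad r_2=r(\gamma_3,\gamma_2),\quad r_3=r(\gamma_3,\gamma_3),\quad r_4=r(\gamma_3).$$

By Lemma 4.1, we can choose $\gamma_1,\gamma_2,\gamma_3$ in this order so that every register with its private relays has rate at least $6r^-$, and

$$r_1<r_2\le r_3/10,\qquad r_3\le r_4.$$

Define

$$\mu=\frac{r_2-r_1}{r_3-r_2}\in(0,\tfrac19],\qquad E(u,v)=(1+\mu)u-\mu v.$$

We will not need the exact value of $\mu$.

All bridges have one common weight, which is chosen after the wiring is fixed. By Lemma 4.1(4), it can be so small that every connected component of the positive working edges has rate at least $5r^-$. Registers start at depth $r_4t_0+O(t_0^{0.9})$. Comparison then gives the hypothesis of Lemma 6.1.

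### 7.1 Three Operations

Every working relay has a window, and we leave an idle slot between successive operations. In a cycle that starts at $T$, all equations in this subsection hold up to $O(T^{4/5})$. By Lemma 4.3(1,2), this error covers the uncertain periods at both ends of a window. A register whose windows are all closed deepens at rate $r_4$.

**Lift.** Each register of a chosen set has a private relay of weight $\gamma_2$, open for one slot. These registers deepen at rate $r_2$. Relative to the idle registers, they all rise by the same amount, which is of order $T$.

**Join.** Take disjoint groups of registers, all of the same size. Each group has one bridge attached to all its hubs, open for one slot. Apply Lemma 4.3(3), with $G=G'$ consisting of the bridge, the hubs and the mates. Every member ends at the least initial depth in its group, plus $r(G)$ times the length of the slot. The groups are isomorphic, so this added term is the same for all of them. Also $r(G)\le r_4$.

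**Extrapolate.** Take disjoint pairs $(U,V)$ of registers, with all their depths within $o(T)$ of each other. First lift all the registers $V$. Then open three private relays for each pair, during one long window:

- a relay of weight $\gamma_2$ on $U$;
- a relay $u$ of weight $\gamma_1$ on $U$;
- a relay $v$ of weight $\gamma_3$ on $V$.

The relays $u$ and $v$ inhibit each other.

Let $d=D_U-D_V$ at the start of the long window. It is positive and of order $T$. While the gap exceeds $T^{4/5}$, Lemma 4.3(4) gives $u=0$, so $U$ and $V$ have rates $r_2$ and $r_3$. The gap therefore closes after time $d/(r_3-r_2)$. We give the window enough slots for this to happen in its first half. By Lemma 6.1, the number of slots needed depends only on the rates.

Whatever $u$ and $v$ do, Lemma 4.3(3) bounds the rate of $U$ from above by $r_2$, and the rate of $V$ from below by $r_3$. So the gap passes from $T^{4/5}$ to $-T^{4/5}$ in time $O(T^{4/5})$, and then stays below that value. From then on $v=0$, and $U$ has rate $r_1$.

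If the window has length $\Delta$, then $D_U$ increases during it by

$$r_2\frac d{r_3-r_2}+r_1\Big(\Delta-\frac d{r_3-r_2}\Big)=r_1\Delta+\mu d.$$

The whole operation thus replaces $D_U$ by $E(D_U,D_V)$, plus a term common to all pairs.

### 7.2 Programs

An array of registers $X_0,\dots,X_d$ *stores* the vector $v_i=D_{X_0}-D_{X_i}$, so that $v_0=0$. A *layer* is a map

$$v'_i=\Phi(v_{a(i)},v_{b(i)}),\qquad i=0,\dots,d',$$

where $a(0)=b(0)=0$, and $\Phi$ is either $\max$ for all $i$ or $E$ for all $i$. Norms of stored vectors are maximum norms.

**Lemma 7.1** Let $P$ be a composition of layers with equal input and output dimensions. There is a system of registers, containing an array $X$, with the following property. Suppose that, at the start $T$ of a cycle, $X$ stores $v$ with $\|v\|\le T^{0.99}$, and no register has depth less than $D_{X_0}-T^{0.995}$. Then at the start of the next cycle, $X$ stores $P(v)+O(T^{4/5})$, and the condition on the other registers holds again.

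*Proof.* We implement one layer as follows. Lift its input array, so that every other register is deeper by an amount of order $T$. Join each input register with $2(d'+1)$ new registers. Each new register takes the depth of its source, whatever it held before.

Assign to each output index $i$ its own copies of inputs $a(i)$ and $b(i)$. Apply Join to these pairs for a $\max$ layer, and Extrapolate for an $E$ layer. The first members of the pairs form the output array. Both operations commute with adding a common constant, so this array stores the correct vector up to $O(T^{4/5})$.

The output registers deepen no faster than idle ones. After Extrapolate they are also shallower than their partners. So no register is shallower than the output array by more than $O(T^{0.99})$, and the next layer can begin.

After the last layer, lift its output array and join it with $X$, register by register. All registers are then idle until the next cycle, which starts at a time $O(T)$. There are finitely many layers and each is Lipschitz, so the total error is $O(T^{4/5})$. ∎

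**Lemma 7.2** Let $F:\mathbb R^d\to\mathbb R^d$ be built from rational linear maps and $\max$. Write $\pi(v^+,v^-)=v^+-v^-$ for $v^\pm\in\mathbb R^d$. There are constants $c_F,\Lambda\ge1$, depending only on $F$, with the following property. For every $K_0\ge c_F$, some composition of layers $P$ on $\mathbb R^{2d}$ satisfies

$$\pi P(v)=K\,F(\pi v),\qquad\|P(v)\|\le K\Lambda\|v\|,\qquad\text{with }K_0\le K\le2K_0.$$

Here the coordinate $v_0=0$ is omitted from the notation.

*Proof.* Clearing denominators, some integer multiple $c_FF$ is built from $+$, $-$ and $\max$. We have

$$\max(u-u',\,v-v')=\max(u+v',\,v+u')-(u'+v').$$

By induction, $c_FF\pi=\pi\widehat F$ for a map $\widehat F$ built from $0$, $+$ and $\max$. Arrange $\widehat F$ in levels, each consisting only of binary sums or only of binary maxima. If there are $m$ levels of sums, put $\Lambda=2^m$.

The identity

$$E\big(E(0,u),E(v,0)\big)=-\mu(1+\mu)(u+v)$$

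computes a level of sums with two layers, up to a common negative factor. Applying it again with $v=0$ makes the factor positive. We thus obtain $(\mu+\mu^2)^{2m}\widehat F$ from layers, and this factor is at most 1.

Each further layer $u\mapsto E(u,0)$ multiplies by $1+\mu\le2$. Add such layers until $c_F$ times the total factor first reaches $K_0$, and call this product $K$. ∎

## 8 Proofs

### 8.1 The Universality of Totally Asynchronous Networks

*Proof of Theorem 1.*

**Step 1: the machine as a homogeneous map.** Replace $M$ by a machine with two binary stacks, with linear slowdown. Its input is on the first stack, it never pops an empty stack, and its halting state is absorbing.

Code a configuration by a vector with the following coordinates:

- a unit $e=1$;
- an indicator $b$ for each control state;
- for each stack $\omega_1\omega_2\cdots$, listed from the top, the number $s=\sum_i(2\omega_i+1)4^{-i}$;
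- a flag $\zeta$, equal to $1$ in the halting state and to $-1$ otherwise.

Put $[u]=\min(e,\max(0,u))$. Suppose that $e=1$ and the other coordinates are within $1/16$ of a code. Then

$$[8b-e/2],\qquad[8s-e/2],\qquad[8s-9e/2]$$

are the exact indicators of the control state, of a nonempty stack, and of a top symbol 1. Minima of these and of their complements in $e$ give the exact indicator $\chi$ of each case of the transition table.

In each case, the new value of a stack is one of the linear forms

$$s,\qquad(s+e)/4,\qquad(s+3e)/4,\qquad4s-e,\qquad4s-3e.$$

To select the right one, add $16(\chi-e)$ to the form for each case and take the maximum. The new state indicators are sums of the $\chi$'s. The new flag is twice the new halting indicator minus $e$, and $e$ is unchanged.

This defines a positively homogeneous map $F$ as in Lemma 7.2. Near a code, it performs one machine step and removes the errors in the indicators and the flag. It multiplies the error in a stack by $\frac14$ on a push and by 4 on a pop.

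**Step 2: the network.** Choose $Q$ so large that $\rho=Q^3$ satisfies

$$\rho^{0.01}\ge\max\{(10\nu)^3,\,2\Lambda,\,c_F\}.$$

Let $T_q$ be the start of cycle $q$, so that $T_0=t_0$. Proposition 5.3 gives

$$t_0\rho^{0.99q}\le T_q\le t_0\rho^{1.01q}.\tag{8}$$

Next choose $\epsilon_1$ and the $\gamma_i$. Apply Lemma 7.2 with $K_0=\rho^{0.9}$, and implement the resulting $P$ by Lemma 7.1. Leave the first two slots idle. This fixes $J$, and then the timer.

Let $X^+$ and $X^-$ be the registers that hold the $v^+$ and $v^-$ coordinates of $\zeta$. Add three neurons $o,h,h'$, all initially 0.

- The neuron $o$ has a positive weight to the hub of $X^+$, is inhibited by the hub of $X^-$, and has the first slot as its window.
- The output $h$ is joined to $o$ by a positive weight.
- The neuron $h'$ is joined only to $h$, with weight 2.

The positive weights at $o$ are chosen small, together with the bridge weight. The inhibitory weights not yet specified may have any fixed negative value. We choose the weights outside the pacemaker so small that, apart from the edge $hh'$, the absolute weights at every neuron sum to at most $8\theta$.

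Until $h'$ first becomes positive, the run agrees with that of the network without $h'$, and Lemma 6.1 applies. Until $o$ first becomes positive, Lemma 7.1 applies as well.

**Step 3: the encoding.** Put $t_0=2^{C_1(|\omega|+1)}$, where $C_1$ is a large integer depending on $M$ and $\delta$. Initialize the pacemaker and the timer as in Sections 5 and 6.

Let $v^+$ and $v^-$ be $t_0^{0.9}$ times the positive and negative parts of the initial code. Give $X_i$ the depth $r_4t_0-v_i$, and give every other register the depth $r_4t_0$. Round the activations to powers of $\frac12$, which changes the depths by $O(1)$. The rates used here are logarithms of fixed rationals, so this state is computable from $\omega$.

For large $C_1$, with probability at least $1-\delta$ the schedule is good and the conclusion of Proposition 5.3 holds. The rest of the proof is deterministic.

**Step 4: the simulation is correct.** We argue by induction over the cycles that precede the first positive value of $o$. Let $X$ store $v(q)$ at time $T_q$, and put $A_q=t_0^{0.9}K^q$. By (8),

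$$T_q^{4/5}/A_q\le t_0^{-0.1}\rho^{-0.092q}\le t_0^{-0.1}8^{-q}.\tag{9}$$

Lemmas 7.1 and 7.2 give

$$\|v(q)\|\le3\Lambda^qA_q\le T_q^{0.99},$$

so the size hypothesis of Lemma 7.1 is maintained. The vectors $\xi_q=\pi v(q)/A_q$ satisfy

$$\xi_{q+1}=F(\xi_q)+O(t_0^{-0.1}8^{-q}).$$

Their unit coordinate is therefore $1+O(t_0^{-0.1})$. Divide each $\xi_q$ by its unit coordinate. By homogeneity, the same recursion holds for the normalized vectors as long as they stay near codes.

Suppose they are within $1/16$ of the correct codes up to step $q$. Then the errors in the indicators and the flag at step $q+1$ are $O(t_0^{-0.1})$. For a stack, consider its error multiplied by 4 to the power of its height. The map $F$ preserves this product, and the height after $l$ steps is at most $|\omega|+l$. So the stack error at step $q+1$ is at most

$$O(t_0^{-0.1})\sum_{l\ge0}4^{|\omega|+l+1}8^{-l}=O(4^{|\omega|}t_0^{-0.1}).$$

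This is less than $1/16$ for large $C_1$, which completes the induction.

**Step 5: the output.** Suppose that configuration $q$ is not halting. Around the first slot of cycle $q$, the register $X^+$ is then deeper than $X^-$ by at least $A_q/2$. By (9), this dominates all errors $O(T_q^{4/5})$. The input to $o$ is negative, and $o$ stays 0. If $M$ never halts, then $o$, $h$ and $h'$ vanish forever, and all depths tend to infinity. This proves item 2.

Otherwise, let $q=O(|\omega|+T_M)$ be the index of the first halting configuration. Just before the window of $o$ opens in cycle $q$, the register $X^-$ is deeper than $X^+$ by at least $A_q/2$. During the next $O(T_q^{4/5})$ time units, the largest activation in $X^-$ does not increase, and $X^+$ deepens by $O(T_q^{4/5})$. So the input to $o$ is positive once its window is open. The word $o\,h\,h'$ occurs within a further time $\tau$. Hence $h'$ first becomes positive at some time $t=O(T_q)$, and $h$ is positive at that moment.

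All activations at time $t$ are rationals with a common denominator $2^{O(t)}$, so $\min(h,h')\ge2^{-O(t)}$. Neither neuron has an inhibitor. Their minimum never decreases, and each occurrence of the word $h\,h'$ at least doubles it until it reaches 1. Thus $h=1$ from time $t^2$ on. By (8), the number of updates until then is $2^{O(|\omega|+T_M)}$. ∎

### 8.2 The Rate of Coordinate Descent

*Proof of Theorem 3.* Use the same construction, but give the edge $hh'$ a positive rational weight $w\le\alpha/2$. Put $\lambda=\log(1/w)$. Choose $\theta$ so that

$$8\theta\le\alpha/2,\qquad\beta^{-1}\log\frac1{5\theta}\ge\kappa\lambda,$$

and take $R_*\ge\kappa\lambda$. Almost surely, the number of steps up to time $t$ is $(1+o(1))Nt$.

If $M$ halts, then $h$ and $h'$ become positive as before. They have no inhibitors, so by comparison they decay at a rate of at most $\lambda$.

If $M$ does not halt, they vanish forever. By (4), the pacemaker decays at a rate of at least $\kappa\lambda$. All other neurons have depth at least $2R_*t$. ∎

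### 8.3 The Decidability of Synchronous Networks

We use the following case of a theorem of Luo and Tseng [LT92]. *For a quadratic function whose Hessian has a positive diagonal, convex or not, the iterates of cyclic exact coordinate minimization over a compact box converge at least geometrically.*

*Proof of Theorem 2.* Call $(u_t)$ an *orbit* of a symmetric matrix $A$ if, for all large $t$,

$$u_{t+1}=\Pi_{t+1}(Au_t+c).$$

Here $\Pi_t$ is the projection onto a product $B_t$ of closed intervals, and $B_t$ depends only on the parity of $t$. Call the orbit *conic* if $c=0$ and the $B_t$ are cones. Norms in this proof are Euclidean. We need three facts.

**(a)** *A bounded orbit converges geometrically to a sequence $\bar u_t$ of period two.* We may cut the $B_t$ down to compact boxes without changing the orbit. Two steps then form one cycle of coordinate minimization of

$$\tfrac12\|u\|^2+\tfrac12\|u'\|^2-u^{\mathsf T}Au'-c^{\mathsf T}(u+u')$$

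over $B_0\times B_1$. The quoted theorem applies.

**(b)** *In this situation, $u_t-\bar u_t$ is a conic orbit of $A$.* Near any point, the increment of the projection onto an interval is the projection of the increment onto $\{0\}$, a half-line, or $\mathbb R$.

**(c)** *In a conic orbit that is not eventually zero, the ratios $\|u_{t+1}\|/\|u_t\|$ are eventually nondecreasing.* By symmetry and the properties of projections onto cones,

$$\|u_{t+1}\|^2=\langle u_{t+1},Au_t\rangle=\langle Au_{t+1},u_t\rangle\le\langle u_{t+2},u_t\rangle\le\|u_{t+2}\|\,\|u_t\|.$$

Subtract from the synchronous run its limit of period two. By (a) and (b), the remainder $u_t$ is a conic orbit that decays geometrically. If it is not eventually zero, its ratios increase to some $\varrho\in(0,1)$.

Then $\varrho^{-t}u_t$ is a bounded conic orbit of $A/\varrho$, so it converges geometrically to some $\bar u_t$. Its ratios tend to 1, and hence $\bar u_t\ne0$. It follows that $\varrho^2$ is an eigenvalue of $I_0AI_1A$, for some diagonal 0–1 matrices $I_0$ and $I_1$. This leaves finitely many possible values of $\varrho$.

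By (b), $u_t-\varrho^t\bar u_t$ is again a conic orbit of $A$. If it is not eventually zero, its limiting ratio is strictly less than $\varrho$. So the subtraction can be repeated only finitely often. For all large $t$ of each parity, the state $x(t)$ is therefore a finite sum of terms $\varrho^tv_\varrho$ with $0<\varrho\le1$.

The sign of a scalar sum of this form is eventually constant. If its coefficients and bases are algebraic, one can compute an index beyond which it is constant. In particular, the *pattern* that records which of the three pieces of $\sigma$ each neuron uses eventually has period two.

The algorithm tries $t_1=0,1,2,\dots$ in turn. It assumes that the patterns of steps $t_1$ and $t_1+1$ repeat forever. This predicts an affine recurrence with rational coefficients, which it solves in closed form. If the solution has the form above, the sign test decides whether the prediction obeys the assumed patterns forever. If it does, the prediction is the true run. We have shown that this happens for some $t_1$. The sign test for $h-1$, together with inspection of the finitely many earlier steps, then decides whether $h$ ever equals 1. ∎

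## 9 Addendum and Open Problems

Fact (c) explains the contrast between the two modes. Near its limit, a synchronous symmetric network decays at a rate that can only slow down. Under random updates, releasing a neuron can make a circuit decay faster, as Lemma 5.1 shows. This is what allows the lead to circulate.

Two disjoint networks from Theorem 1, one for a recursive language and one for its complement, decide that language with bounded error. Theorem 1 also survives if every neuron skips each of its updates independently with the same probability $p<1$, since this only thins the Poisson processes.

The construction uses exact arithmetic on very small activations, and we claim no robustness to additive noise. Three questions remain open.

1. Is the exponential slowdown necessary? Our encoding holds only $O(\log t)$ reliable bits at time $t$, and we have not determined the polynomial-time power of the symmetric asynchronous model.
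2. Can one symmetric network be universal under *every* schedule that updates each neuron infinitely often?
3. Does Theorem 1 hold for smooth sigmoids? Our proof uses the fact that inhibition can make a neuron exactly zero.
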